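# Random Hyper Temporal Networks

Claude

*Autonomous unpublished manuscript*

### An Exact Law of Consistency for Sampled Heads and Symmetric Continuous Weights, and its Relation to Minimum Cuts

**Abstract.** Multi-head Hyper Temporal Networks (HyTNs) extend Simple Temporal Networks with disjunctions, and checking their consistency amounts to solving a Mean Payoff Game. We determine the exact distribution of the winning regions of this game when each head is drawn independently among the neighbours of its tail in a fixed undirected graph, and the weights are independent with a common symmetric continuous law. The numbers and sizes of the hyperarcs are arbitrary. The minimizer's winning region is distributed as one side of a minimum cut, namely the ground state of a random-field Ising model. This holds for every number of nodes, and the distribution does not depend on the law of the weights.

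For uniform heads and a Poisson number of hyperarcs per node, each with $k\ge2$ heads, we derive the consistency threshold and its Gaussian critical window. When the weights are instead differences of i.i.d. continuous offsets, the threshold is $k+1$ times that of random $(k+1)$-XORSAT. Finally, for subcritical networks with uniform heads and uniform integer weights from a large enough range, rounding followed by Value Iteration schedules the consistent instances in linear time, except with arbitrarily small probability.

## 1 Introduction

A Simple Temporal Network (STN) is a conjunction of constraints $s(h)-s(t)\le w$ on the execution times of a set of events [10]. Comin, Posenato and Rizzi [8] introduced Hyper Temporal Networks to represent synchronization in workflows. A multi-head hyperarc groups several constraints with a common tail $t$ and requires only one of them to hold. They showed that the consistency problem for these networks is equivalent to the threshold problem for Mean Payoff Games (MPGs).

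Their case for the practicality of the model rests on random instances. The largest have a million nodes, out-degree three, and integer weights drawn from $[-W,W]$. On these, the average time of the Value Iteration of Brim et al. [5] grew about linearly with the order of the network and showed no clear dependence on $W$. Consistent instances were solved uniformly fast, whereas inconsistent ones were erratic.

Worst-case bounds for MPGs have since improved greatly [7], but they do not answer the first question raised by such experiments: *when is a random HyTN consistent?* A single cycle with symmetric continuous weights is consistent with probability $1/2$. With hyperarcs, consistency is the outcome of a game of unbounded duration on many overlapping cycles, and one would expect at best an asymptotic answer that depends on the law of the weights.

### 1.1 Contribution

We show that there is an exact answer, and that it does not depend on this law.

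Fix, for each of $n$ nodes, how many hyperarcs leave it and how many heads each has. Draw all heads independently and uniformly, and all weights independently from one symmetric law without atoms. In a separate experiment, give each head an independent uniform mark in $(0,1)$ and set
$$\tau_v=\min_{A\text{ with tail }v}\ \max\{\text{marks of }A\}.$$
Let $\tau_{(1)}\le\dots\le\tau_{(n)}$ be these numbers in increasing order. Then, for every $n$,
$$\Pr(\text{consistent})=\Pr\Big(\tau_{(1)}+\dots+\tau_{(\ell)}>\frac{\ell^2}{2n}\ \text{ for }\ell=1,\dots,n\Big).\tag{1}$$

Our main result, Theorem 1, is more general. It gives the joint law of the winners at all nodes, it allows heads to be sampled from the neighbourhoods of any undirected graph, and it covers certain dependent weights. On a graph, the winning region is distributed as a minimum cut with independent node costs.

Questions about random games thus become questions about independent scalars. For uniform heads we obtain three consequences.

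1. With a Poisson number of hyperarcs per node, each with $k\ge2$ heads, we determine the consistency threshold and the limiting probability throughout the critical window (Theorem 2).
2. With i.i.d. hyperarc structures at the nodes, an equal-area rule gives the limiting size of the winning region whenever the rule has a unique solution. For games of out-degree two with owners chosen by fair coins, the rule degenerates and the relative size converges to a $\mathrm{Beta}(1/4,1/4)$ law (Theorem 3).
3. In the subcritical regime, with uniform integer weights and $W$ above a constant, rounding and Value Iteration schedule the consistent instances in $O(n)$ operations, except with arbitrarily small probability. The bound is uniform in $W$ (Theorem 4).

**Organization.** Section 2 works out a small example and Section 3 fixes notation. Section 4 defines the model and states the main theorem, which Section 5 proves. Sections 6 and 7 derive the consequences. Section 8 discusses related work and Section 9 concludes.

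## 2 A Motivating Example

Take three nodes. Node 1 is the tail of one hyperarc with two heads, and nodes 2 and 3 are each the tail of one standard arc. Every head is drawn independently and uniformly among the two nodes other than its tail. The weights are i.i.d., symmetric and without atoms. For four independent weights, put
$$a=\Pr\big(w_1+w_2>\max\{w_3,w_4\}\big).$$
This number depends on the law. It is $35/96\approx0.3646$ for uniform weights and $\frac14+\frac1{2\pi}\arcsin\frac23\approx0.3661$ for Gaussian ones.

There are three cases.

- With probability $1/4$, nodes 2 and 3 point to each other. The network is then consistent with probability $1/2$.
- With probability $1/4$, both point to node 1. The probability of consistency is $2/3$ if the two heads of the hyperarc coincide and $3/4$ otherwise, so $17/24$ on average.
- With probability $1/2$, the standard arcs form a path, say $2\to3\to1$. The probability of consistency is $2/3$ if both heads are node 3, $1-a$ if both are node 2, and $(1+a)/2$ if they differ. The average is $\frac16+\frac{1-a}4+\frac{1+a}4=\frac23$.

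For a fixed hypergraph, then, the answer does depend on the weight law. After averaging over the heads, $a$ cancels and the total is $61/96$.

Now let $\tau_2,\tau_3$ be uniform on $(0,1)$ and let $\tau_1$ be the larger of two further uniform variables. Corollary 1 below says that the total equals $\Pr(\tau_1+\tau_2+\tau_3>3/2)$, which is indeed $1-35/96$. The main theorem shows that such cancellations occur for every order and every choice of hyperarc sizes.

## 3 Background and Notation

A (multi-head) HyTN is a pair $\mathcal H=(V,\mathcal A)$ with $|V|=n$. A hyperarc $A\in\mathcal A$ has a tail $t_A$ and a nonempty finite list of weighted heads $(h,w)\in V\times\mathbb R$. We allow a node to occur more than once in the list, and to coincide with the tail. A hyperarc whose list has one entry is a *standard arc*. A schedule $x\in\mathbb R^V$ is *feasible* if
$$x(t_A)\ge\min_{(h,w)\in A}\{x(h)-w\}\qquad\text{for all }A\in\mathcal A,$$
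and $\mathcal H$ is *consistent* if it has a feasible schedule. All our results transfer to multi-tail networks by reversing time [8].

In the game $G_{\mathcal H}$ of [8], Player 0 chooses a hyperarc leaving the current node. Player 1 then chooses one of its heads and collects the weight. Player 0 wins an infinite play if the limit inferior of the average weight is negative, and loses if no hyperarc is available. Both players have positional winning strategies on their winning regions [13]. We write $W_0\subseteq V$ for the region of Player 0.

An ordinary MPG is the special case in which each node of Player 1 has a single hyperarc and each node of Player 0 has only standard arcs.

Define a monotone continuous map $T:[0,\infty]^V\to[0,\infty]^V$ by
$$T_v(x)=\max\Big\{0,\ \max_{A:\,t_A=v}\ \min_{(h,w)\in A}\{x(h)-w\}\Big\}.$$
The same formula defines a map on $\mathbb R^V$ that is 1-Lipschitz in the maximum norm. By the Knaster–Tarski theorem, $T$ has a least fixed point $s\in[0,\infty]^V$, which is also the least solution of $x\ge T(x)$. We call $s$ the *least schedule*. The next fact is standard [5]; we recall the argument because our weights are real.

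**Lemma 1.** *We have $W_0=\{v:s(v)=\infty\}$, and $\mathcal H$ is consistent if and only if $W_0=\emptyset$.*

*Proof.* If $s(v)<\infty$, Player 1 can always choose a head with $s(h)-w\le s(t_A)$. All partial sums of the play are then at least $-s(v)$, so $v\notin W_0$.

Conversely, a positional winning strategy of Player 1 keeps the play in $V\setminus W_0$ and leaves no negative cycle there. The resulting STN has a nonnegative feasible schedule. Extended by $\infty$ on $W_0$, it solves $x\ge T(x)$, so $s$ is finite outside $W_0$.

Finally, the finite solutions of $x\ge T(x)$ are the nonnegative feasible schedules, and feasibility is invariant under translation. ∎

Let $D_v$ be the total number of heads in the hyperarcs with tail $v$, and let $D_v^-$ be the number of occurrences of $v$ as a head. On integer weights, Value Iteration [5] starts from zero and raises one node of $G_{\mathcal H}$ at a time, by at least 1, at a cost proportional to its degree. It never exceeds $s(v)$ at $v$, or $s(t_A)$ at $A$. On a consistent network it therefore returns $s$ after
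$$O\Big(\sum_{v}(1+s(v))(1+D_v+D_v^-)\Big)\tag{2}$$
arithmetic operations.

We use the Glivenko–Cantelli and Donsker theorems, and the following identity of Daniels [9]. If $F_n$ is the empirical distribution function of $n$ independent samples from a continuous $F$, then for $0<c<1$,
$$\Pr(F_n\le F/c\text{ everywhere})=1-c.\tag{3}$$

## 4 Random Hyper Temporal Networks and Consistency Property

To treat independent and dependent weights together, we build hyperarcs from blocks of $j\ge1$ heads. The case $j=1$ gives independent weights.

**Definition 1 (Fair race).** A *race* is a random sequence $((v_0,a_0),\dots,(v_j,a_j))$ of pairs in $V\times\mathbb R$. It is *fair* if

- its law is invariant under permutations of the $j+1$ pairs;
- $a_0-a_1$ has no atoms;
- $\pi_v:=\Pr(v_0=v)$ is positive for every $v\in V$.

A *block at $v$* is the list of weighted heads $(v_i,\,a_0-a_i)$, $1\le i\le j$, of a race conditioned on $v_0=v$.

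Given a schedule $x$, think of runner $i$ as finishing at time $x(v_i)+a_i$. All the constraints of a block are violated exactly when runner 0 finishes strictly first.

**Definition 2 (Random HyTN).** A *shape* is a finite, possibly empty, list $(d_1,\dots,d_b)$ of positive integers. Each node is given a shape, either deterministically or at random, independently of the other nodes. A node $v$ with shape $(d_1,\dots,d_b)$ is the tail of $b$ hyperarcs, the $i$-th of which is the concatenation of $d_i$ blocks at $v$. Given the shapes, all blocks are independent.

**Definition 3 (Tolerance).** The *tolerance* of a node with shape $(d_1,\dots,d_b)$ is
$$\tau_v=\min_{1\le i\le b}\ \max_{1\le l\le d_i}\xi_{v,i,l},$$
where the marks $\xi_{v,i,l}$ are independent and uniform on $(0,1)$. The empty shape has tolerance $\infty$.

For $S\subseteq V$, put
$$e(S)=\frac{\Pr(v_0,\dots,v_j\in S)}{j+1},\qquad\Psi(S)=e(S)-\sum_{v\in S}\pi_v\tau_v .$$
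Given the shapes, the finite tolerances are independent and have no atoms. Hence $\Psi$ almost surely has a unique maximizer, which we call $S^*$.

**Theorem 1.** *For every fair race and all independent shapes, the random sets $W_0$ and $S^*$ have the same distribution. In particular,*
$$\Pr(\mathcal H\text{ is consistent})=\Pr\big(\Psi(S)<0\text{ for all }S\ne\emptyset\big).$$

The offsets $a_i$ do not appear in $\Psi$. The proof is given in Section 5. We first spell out the two main cases.

**Corollary 1.** *Let $\Gamma$ be a simple undirected graph on $V$ without isolated nodes. Draw each head independently and uniformly among the neighbours of its tail, and each weight independently from one symmetric law without atoms. Then $W_0$ is distributed as the minimizer of*
$$|\partial S|+\sum_{v\in S}\deg(v)\,(2\tau_v-1),\tag{4}$$
*where $\partial S$ is the set of edges with exactly one end in $S$.*

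*Proof.* Let $(v_0,v_1)$ be a uniformly random oriented edge and let $(a_0,a_1)=(w/2,-w/2)$, with $w$ an independent weight. This race is fair. If $\Gamma$ has $M$ edges, of which $M_S$ lie inside $S$, then
$$2M\Psi(S)=M_S-\sum_{v\in S}\deg(v)\tau_v.$$
Since $\sum_{v\in S}\deg(v)=2M_S+|\partial S|$, expression (4) equals $-4M\Psi(S)$. ∎

Minimizing (4) is a minimum cut problem [21]. The minimizer is also the set of plus spins in the ground state of the Ising model on $\Gamma$ with unit couplings and independent fields $\deg(v)(1-2\tau_v)$.

We say that the heads are *uniform* if $v_0,\dots,v_j$ are independent and uniform on $V$, and independent of the offsets. Then $\pi_v=1/n$ and
$$e(S)=\frac{(|S|/n)^{j+1}}{j+1}=\max_{u\ge0}\Big\{u^j\frac{|S|}n-\frac{j\,u^{j+1}}{j+1}\Big\},$$
with the maximum attained only at $u=|S|/n$. Exchanging the two maximizations gives
$$\max_S\Psi(S)=\max_{u\ge0}\Big\{\frac1n\sum_v(u^j-\tau_v)^+-\frac{j\,u^{j+1}}{j+1}\Big\},\tag{5}$$
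and the unique maximizer on the right is $|S^*|/n$.

**Corollary 2.** *Suppose that the heads are uniform and the weights are i.i.d., symmetric and without atoms. Then (1) holds. Moreover, $|W_0|/n$ is distributed as the maximizer over $[0,1]$ of*
$$U_n(u)=\int_0^u\big(G_n(z)-z\big)\,dz,\qquad\text{where } G_n(z)=\tfrac1n\,|\{v:\tau_v\le z\}|.$$

*Proof.* Here $j=1$. Among the sets of size $\ell$, the function $\Psi$ is largest on the nodes with the $\ell$ smallest tolerances, which gives (1). The expression in braces in (5) is $U_n(u)$. ∎

**Remark 1.** Theorem 1 is an identity between distributions. The tolerances are not computed from a given network, so the theorem does not reduce the solution of a given game to a minimum cut.

## 5 The Reductions

We prove Theorem 1 by two reductions. The first replaces all the hyperarcs of a node by a single quantile constraint, without changing the law of the least schedule (Lemma 3). The second identifies the nodes at which the quantile system diverges (Lemma 4).

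The first reduction rests on a general principle: the law of the fixed point of a random contraction with independent coordinates depends only on the law of each coordinate at each single point.

**Lemma 2.** *Let $0<\beta<1$. Let $(P_v)_{v\in V}$ and $(P'_v)_{v\in V}$ be two families, each consisting of independent random functions $\mathbb R^V\to\mathbb R$ that are $\beta$-Lipschitz in the maximum norm. Suppose that $P_v(x)$ and $P'_v(x)$ have the same distribution for every $v$ and every fixed $x$. Then the fixed points of $P$ and $P'$ have the same distribution in $\mathbb R^V$.*

*Proof.* All fixed points below exist and are unique by Banach's theorem, and they are measurable as limits of iterates. Take the two families independent of each other. It suffices to exchange one coordinate at a time. So fix $v$, and condition on the functions $Q_u\in\{P_u,P'_u\}$ currently used at the nodes $u\ne v$.

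For $t\in\mathbb R$, let $z(t)$ be the unique vector with $z_v=t$ and $z_u=Q_u(z)$ for all $u\ne v$. We have
$$\|z(t)-z(t')\|\le\max\{|t-t'|,\ \beta\|z(t)-z(t')\|\},$$
so the curve $z$ is 1-Lipschitz. It is determined by the conditioning.

The function $t\mapsto P_v(z(t))$ is thus $\beta$-Lipschitz. Let $t^*$ be its fixed point, so that $z(t^*)$ is the fixed point of the whole system. Since $P_v(z(t))-t$ is strictly decreasing in $t$,
$$t^*>t\iff P_v(z(t))>t .$$
For each $t$, the event on the right involves $P_v$ only at the single point $z(t)$, and $P_v$ is independent of the conditioning. Its conditional probability is therefore unchanged when $P_v$ is replaced by $P'_v$. Hence so is the conditional law of $t^*$, and with it that of $z(t^*)$. ∎

The *value* of a block at $x\in\mathbb R^V$ is the minimum of $x(h)-w$ over its weighted heads. Let $R_v(x,t)$ be the probability that a block at $v$ has value greater than $t$. As a function of $t$, it is nonincreasing and right-continuous, and it tends to 0 as $t\to\infty$. The *quantile system* is the map
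$$T'_v(x)=\min\{t\ge0:R_v(x,t)\le\tau_v\}.$$
Its only randomness lies in the tolerances. For $t\ge0$,
$$T'_v(x)>t\iff R_v(x,t)>\tau_v.\tag{6}$$
If $x\le x'+c$ with $c\ge0$, then $R_v(x,t+c)\le R_v(x',t)$, and so $T'_v(x)\le T'_v(x')+c$. Thus $T'$ is monotone and 1-Lipschitz.

For $0<\beta<1$, let $y^\beta$ be the fixed point of $\beta T'$. It is the limit of the iterates started at 0, so it is nonnegative and nondecreasing in $\beta$. Put
$$s'=\lim_{\beta\uparrow1}y^\beta\in[0,\infty]^V.$$
Writing $y=y^\beta$, we have $T'_v(y)=y_v/\beta$. By (6),
$$R_v(y,y_v/\beta)\le\tau_v\ \text{ for all }v,\qquad R_v(y,y_v)>\tau_v\ \text{ whenever }y_v>0.\tag{7}$$

**Lemma 3.** *The least schedule $s$ has the same distribution as $s'$. This does not require fairness: the blocks at each node may have any common law.*

*Proof.* Fix $v$, $x$ and $t\ge0$, and condition on the shape of $v$. We have $T_v(x)>t$ exactly when some hyperarc of $v$ consists only of blocks with value greater than $t$. Each block has this property independently, with probability $R_v(x,t)$.

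By (6), $T'_v(x)>t$ exactly when some hyperarc of $v$ has only marks smaller than $R_v(x,t)$. Each mark has this property independently, with the same probability. So $T_v(x)$ and $T'_v(x)$ have the same law.

By Lemma 2, the fixed point $x^\beta$ of $\beta T$ is distributed as $y^\beta$. Iterating from 0 shows that $x^\beta$ is nondecreasing in $\beta$ and that $x^\beta\le s$. By continuity of $T$ on $[0,\infty]^V$, its limit is a fixed point of $T$, and therefore equals $s$. Letting $\beta\uparrow1$ proves the claim. ∎

**Lemma 4.** *If the race is fair, then $S=\{v:s'(v)=\infty\}$ maximizes $\Psi$.*

*Proof.* Write $y=y^\beta$ and $r_v=R_v(y,y_v)$. All limits are taken as $\beta\uparrow1$, with the tolerances fixed.

For $v\in S$, (7) gives $r_v>\tau_v$ once $\beta$ is close to 1. For $v\notin S$, the value $y_v$ stays bounded, so $y_v/\beta-y_v\to0$. The weights have no atoms, and there are finitely many possible heads. Hence $R_v(x,t)$ is continuous in $t$, uniformly in $x$ and $t$, and (7) gives $r_v\le\tau_v+o(1)$.

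Now run a race with finishing times $y(v_i)+a_i$. Ties have probability zero. For every $X\subseteq V$, invariance under permutations gives
$$\sum_{v\in X}\pi_vr_v=\Pr(v_0\in X\text{ and runner 0 is first})=\frac{\Pr(\text{the first runner's node is in }X)}{j+1}\ \ge\ e(X).$$
For $X=S$, the two sides of the inequality differ by $o(1)$. Indeed, any fixed race that contains a node outside $S$ is eventually won by such a node, and dominated convergence applies. Consequently, for every $X$ with $\Psi(X)>-\infty$,
$$\Psi(X)\le\sum_{v\in X}\pi_v(r_v-\tau_v)\le\sum_{v\in S}\pi_v(r_v-\tau_v)+o(1)=\Psi(S)+o(1).$$
Neither $\Psi(X)$ nor $\Psi(S)$ depends on $\beta$, so $\Psi(X)\le\Psi(S)$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 3, $W_0$ is distributed as $\{v:s'(v)=\infty\}$. By Lemma 4, this set is almost surely $S^*$. The second assertion follows because $\Psi(\emptyset)=0$. ∎

## 6 The Consistency Threshold

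Fix $k\ge2$. Let every node be the tail of an independent $\mathrm{Poisson}(\alpha)$ number of hyperarcs, each with $k$ uniform heads. We consider two ways of weighting a hyperarc.

- **Independent weights ($j=1$).** The $k$ weights are i.i.d., symmetric and without atoms.
- **Offset weights ($j=k$).** The hyperarc reads $x(t)+a_0\ge\min_i\{x(h_i)+a_i\}$, where $a_0,\dots,a_k$ are i.i.d. without atoms. Their law need not be symmetric.

In both cases a hyperarc consists of $k/j$ blocks of a fair race. Let $F(y)=1-e^{-y}$ and $\gamma=j/k$.

**Theorem 2.** *The equation*
$$\int_0^1F(yz^{1/\gamma})\,dz=\frac j{j+1}F(y)\tag{8}$$
*has a unique positive root $y_*$. Put*
$$\alpha_*=\frac{y_*}{F(y_*)^k},\qquad\sigma=k\alpha_*\frac{\sqrt{\operatorname{Var}Y}}{\mathbb EY},\qquad Y=\big(1-(E/y_*)^\gamma\big)^+,$$
*where $E$ is a standard exponential variable. If $\alpha=\alpha_*+c/\sqrt n$ with $c\in\mathbb R$ fixed, then*
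$$\Pr(\mathcal H\text{ is consistent})\longrightarrow\Pr(Z>c/\sigma),$$
*where $Z$ is standard normal. For fixed $\alpha$, the probability tends to 1 if $\alpha<\alpha_*$ and to 0 if $\alpha>\alpha_*$.*

*Proof.* We first give an exact formula. For $0\le t\le1$ we have $\Pr(\tau_v>t)=\exp(-\alpha t^{1/\gamma})$. Adding a node to a set raises $e$ by at most $1/n$, so a node with tolerance above 1 is never in $S^*$, whatever that tolerance is. We may therefore take $\tau_v=(E_v/\alpha)^\gamma$ with independent standard exponentials $E_v$. Let $F_n$ be their empirical distribution function, and define
$$\Lambda_n(y)=\frac{j+1}{j\,y^{1/k}}\cdot\frac1n\sum_v\big(1-(E_v/y)^\gamma\big)^+=\frac{j+1}{j\,y^{1/k}}\int_0^1F_n(yz^{1/\gamma})\,dz .$$
With $y=\alpha u^k$, the expression in braces in (5) is positive exactly when $\Lambda_n(y)>\alpha^{-1/k}$. By Theorem 1, for all $n$ and $\alpha$,
$$\Pr(\mathcal H\text{ is consistent})=\Pr(\alpha\le\alpha_n),\qquad\alpha_n=\Big(\sup_{y>0}\Lambda_n(y)\Big)^{-k}.\tag{9}$$
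It remains to show that $\sqrt n(\alpha_n-\alpha_*)$ converges in law to $\sigma Z$.

Define $\Lambda$ like $\Lambda_n$, with $F$ in place of $F_n$. It is positive and tends to 0 at both ends of $(0,\infty)$. Up to a constant factor it equals $y^{-\gamma-1/k}I(y)$, where $I(y)=\int_0^yF(z)\,\gamma z^{\gamma-1}dz$. So $\Lambda'$ has the sign of $J=yI'-(\gamma+1/k)I$. We have $J(0)=0$ and
$$J'(y)=\gamma y^{\gamma-1}e^{-y}\Big(y-\frac{e^y-1}k\Big),$$
which is first positive and then negative, since $k\ge2$. Thus $\Lambda$ has exactly one critical point $y_*$, its maximizer. The equation $J=0$ is (8), and it gives $\Lambda(y_*)=y_*^{-1/k}F(y_*)=\alpha_*^{-1/k}$.

We always have $\Lambda_n(y)\le2y^{-1/k}$. By (3), with probability at least $1-\delta$ we also have $\Lambda_n(y)\le2y^{1-1/k}/\delta$ for all $y$. Since $\Lambda_n(y_*)\to\Lambda(y_*)>0$, the supremum in (9) can be restricted to a fixed compact subinterval of $(0,\infty)$, except with probability $\delta+o(1)$.

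On that interval, Donsker's theorem shows that $Z_n=\sqrt n(\Lambda_n-\Lambda)$ converges weakly, in the uniform norm, to a continuous process. As $\delta$ is arbitrary, a maximizer $y_n$ of $\Lambda_n$ converges to $y_*$ in probability, and $Z_n(y_n)-Z_n(y_*)\to0$ in probability. Moreover,
$$Z_n(y_*)\le\sqrt n\big(\Lambda_n(y_n)-\Lambda(y_*)\big)\le Z_n(y_n).$$
Now $\Lambda_n(y_*)$ is a constant times the mean of $n$ independent copies of $Y$. The central limit theorem and the delta method for $x\mapsto x^{-k}$ complete the proof. ∎

For $k=2$ the constants are approximately as follows.

| Weights | $y_*$ | $\alpha_*$ | $\sigma$ |
|---|---|---|---|
| independent | 2.601 | 3.035 | 3.41 |
| offset | 2.149 | 2.754 | 3.03 |

**Corollary 3.** *With offset weights and $k\ge2$, we have $\alpha_*=(k+1)\,c_{k+1}$, where $c_{k+1}$ is the satisfiability threshold of random $(k+1)$-XORSAT in equations per variable.*

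*Proof.* For $j=k$, equation (8) reads $(k+1)(y-F(y))=kyF(y)$, or equivalently
$$\frac{y(1-e^{-y})}{1-e^{-y}-ye^{-y}}=k+1.$$
The XORSAT threshold is $y/\big((k+1)(1-e^{-y})^k\big)$ at the positive root of this equation [12, 22]. ∎

## 7 Benchmark Instances

We now turn to a family modelled on the benchmarks of [8], in which standard arcs and larger hyperarcs are mixed. Throughout this section $j=1$, the heads are uniform, and the shapes are i.i.d. with a law that does not depend on $n$. Let $\lambda$ be the expected number of standard arcs leaving a node, and put
$$g(u)=\Pr(\tau_v\le u),\qquad U(u)=\int_0^u\big(g(z)-z\big)\,dz\qquad(0\le u\le1).$$

**Definition 4.** The shape law is *subcritical* if $D_v$ has finite moments of all orders, $\lambda<1$, and $U(u)<0$ for $0<u\le1$.

For example, the proof of Theorem 2 shows that the Poisson model with independent weights is subcritical for every $\alpha<\alpha_*$.

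**Lemma 5.** *For a subcritical law there is $\varepsilon_0>0$ with the following property. For every $\delta>0$ there is $K$ such that, for large $n$ and with probability at least $1-\delta$,*
$$\tau_{(1)}+\dots+\tau_{(\ell)}\ge(1+\varepsilon_0)\frac{\ell^2}{2n}\qquad\text{for all }K<\ell\le n.$$

*Proof.* Choose $\lambda<\lambda_1<\lambda_2<1$. A union bound gives $g(u)\le\lambda u+u^2\,\mathbb ED_v$, so $g(u)\le\lambda_1u$ on some interval $[0,u_0]$ with $0<u_0\le1$.

For $i\le\lambda_2u_0n$, the number of tolerances below $i/(\lambda_2n)$ is binomial with mean at most $i\lambda_1/\lambda_2$. By Chernoff's bound, it reaches $i$ with probability at most $e^{-ci}$, for a constant $c>0$. Choose $K_0$ with $\sum_{i>K_0}e^{-ci}\le\delta/2$. With probability at least $1-\delta/2$, we then have $\tau_{(i)}\ge i/(\lambda_2n)$ for all $K_0<i\le\lambda_2u_0n$. For $\ell$ in the same range, the sum is at least $(\ell^2-K_0^2)/(2\lambda_2n)$. This suffices if $1+\varepsilon_0<1/\lambda_2$ and $K$ is large.

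For $u=\ell/n\ge\lambda_2u_0$, we use
$$\frac1n\sum_{i\le\ell}\tau_{(i)}\ge u^2-\frac1n\sum_v(u-\tau_v)^+=\frac{u^2}2-U_n(u).$$
By the Glivenko–Cantelli theorem, $U_n\to U$ uniformly. It is therefore enough to take $\varepsilon_0$ smaller than the minimum of $-U$ on $[\lambda_2u_0,1]$. ∎

**Theorem 3.** *Let the weights be i.i.d., symmetric and without atoms.*

1. *If $U$ has a unique maximizer $u_*$ on $[0,1]$, then $|W_0|/n\to u_*$ in probability.*
2. *If the shape law is subcritical, then $\Pr(\mathcal H\text{ is consistent})\to\sqrt{1-\lambda}$.*
3. *If $g(u)=u$ on $[0,1]$, then $W_0$ is distributed as a union of components of a uniform random mapping $V\to V$, each included by an independent fair coin. Moreover, $|W_0|/n$ converges in law to $\mathrm{Beta}(1/4,1/4)$.*

*Proof.* (1) This follows from Corollary 2 and the uniform convergence of $U_n$ to $U$.

(2) By Theorem 1 and Lemma 5, $|W_0|\le K$ with probability at least $1-\delta$. A positional winning strategy of Player 0 selects, for every node of $W_0$, a hyperarc whose heads all lie in $W_0$.

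Consider a set of $\ell\le K$ nodes that contains at least $\ell+1$ heads of its own hyperarcs, counted with multiplicity. The probability that such a set exists is at most
$$\sum_{\ell\le K}\binom n\ell\,\mathbb E\big[(D_1+\dots+D_\ell)^{\ell+1}\big]\Big(\frac\ell n\Big)^{\ell+1}=O(1/n).$$
Outside these two exceptional events, all selected hyperarcs are standard arcs. So, except with probability $\delta+o(1)$, the network is inconsistent exactly when it has a negative cycle of at most $K$ standard arcs.

Each cycle is negative with probability $1/2$, so the expected number of negative cycles of length $\ell$ tends to $\lambda^\ell/(2\ell)$. In the factorial moments of their total number, families of distinct cycles that share a node contribute $O(1/n)$, by the same count as above. The total is therefore asymptotically Poisson, and it vanishes with probability tending to $\exp\big(-\sum_{\ell\le K}\lambda^\ell/(2\ell)\big)$. Letting $\delta\to0$ and $K\to\infty$ gives $\sqrt{1-\lambda}$.

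(3) By Theorem 1, the law of $W_0$ depends on the shape law only through $g$. We may thus give every node exactly one standard arc, which also has $g(u)=u$. The network is then a random mapping, and a node belongs to $W_0$ when the cycle of its component is negative. This proves the first assertion.

The ranked relative component sizes converge to the Poisson–Dirichlet law with parameter $1/2$ [1]. This is the law of the normalized jumps of a gamma process on an interval of length $1/2$. Splitting the jumps by fair coins gives two independent $\mathrm{Gamma}(1/4)$ totals, and the share of either is $\mathrm{Beta}(1/4,1/4)$. ∎

**Example.** Consider a random MPG of out-degree $d$ in which each node belongs to Player 0 independently with probability $p$. Then $g(u)=p(1-(1-u)^d)+(1-p)u^d$.

For $d=3$ we have $g(u)-u=u(1-u)(3p-1-u)$. If $p<1/3$, the network is consistent with probability tending to $\sqrt{1-3p}$. If $p\ge1/3$, the fraction of nodes won by Player 0 tends to $\min\{1,3p-1\}$.

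For $d=2$ and $p=1/2$ we have $g(u)=u$. For every $n$, the winning regions are then distributed exactly as in a game where neither player has any choice.

The experiments in [8] use integer weights, which have atoms. Lemma 3 still applies to them, and it also controls the size of the least schedule.

**Theorem 4.** *Let the shape law be subcritical and let $\delta>0$. There are constants $N$ and $C$ such that the following holds for all large $n$ and all integers $W\ge N$. Draw the weights independently and uniformly from $\{-W,\dots,W\}$. Round them down to multiples of $\Delta=\lceil W/N\rceil$, and run Value Iteration with $\Delta$ as the unit of time. Then:*

1. *$\big|\Pr(\mathcal H\text{ is consistent})-\sqrt{1-\lambda}\,\big|\le\delta$;*
2. *the probability that $\mathcal H$ is consistent, but the run does not return a feasible schedule for $\mathcal H$ within $Cn$ arithmetic operations, is at most $\delta$.*

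*Proof.* Put $\varepsilon=2/N$ and
$$\theta=\min_{1\le\ell\le n}\frac{2n}{\ell^2}\big(\tau_{(1)}+\dots+\tau_{(\ell)}\big).$$
By (1) and Theorem 3, $\Pr(\theta>1)\to\sqrt{1-\lambda}$. For any weight law, with $\Phi(z)=\Pr(w<z)$, we have $R_v(x,t)=\frac1n\sum_h\Phi(x(h)-t)$.

*The original network.* Here $\Phi(z)+\Phi(-z)=1-\Pr(w=z)\ge1-\varepsilon$. If $s'$ is finite, then it is a fixed point of $T'$, and (6) gives $R_v(s',s'(v))\le\tau_v$ for all $v$. Summing over any set $S$ of $\ell$ nodes yields
$$\sum_{v\in S}\tau_v\ge\frac1n\sum_{v,h\in S}\Phi(s'(h)-s'(v))\ge(1-\varepsilon)\frac{\ell^2}{2n}.$$
By Lemma 3,
$$\Pr(\mathcal H\text{ is consistent})\le\Pr(\theta\ge1-\varepsilon).\tag{10}$$

*The rounded network.* Now let $\Phi$ refer to the rounded weights. Then $\Phi(z)=0$ for $z\le-2W$. Also, with $w$ an original weight,
$$\Phi(z)+\Phi(-z)\le1+\Pr(|w-z|<\Delta)\le1+\frac{2\Delta}{2W+1}\le1+\varepsilon .$$
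Let $y=y^\beta$ come from the quantile system of the rounded network, and let $\ell_t=|\{v:y_v>t\}|$. For $t\ge0$, summing the second inequality in (7) over these $\ell_t$ nodes gives
$$\theta\,\frac{\ell_t^2}2\le\sum_{v:\,y_v>t}\ \sum_h\Phi(y_h-y_v)\le(1+\varepsilon)\frac{\ell_t^2}2+\ell_t\,(\ell_{t-2W}-\ell_t)$$
whenever $\ell_t>0$. If $\theta\ge1+3\varepsilon$, it follows that $\ell_{t-2W}\ge(1+\varepsilon)\ell_t$ for all $t\ge0$.

Let $\mathcal G$ be the event that the least schedule $s$ of the rounded network satisfies
$$|\{v:s(v)>2Wi\}|\le n(1+\varepsilon)^{-i}\qquad\text{for all integers }i\ge0.$$
Letting $\beta\uparrow1$ and applying Lemma 3, we obtain
$$\Pr(\mathcal G)\ge\Pr(\theta\ge1+3\varepsilon).\tag{11}$$

On $\mathcal G$, the schedule $s$ is finite. It is feasible for $\mathcal H$, because rounding down only tightens the constraints. Moreover, $\sum_v(s(v)/\Delta)^2=O(n)$, with a constant depending only on $N$.

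With probability tending to 1 we also have $\sum_v(1+D_v+D_v^-)^2=O(n)$. For the $D_v$ this is the law of large numbers. For the $D_v^-$ it is Chebyshev's inequality, applied to the number of pairs of coinciding heads. By (2) and the Cauchy–Schwarz inequality, the run then takes $O(n)$ operations.

*The gap between (10) and (11).* Take $K$ from Lemma 5 with $\delta/4$ in place of $\delta$, and assume $3\varepsilon\le\min\{\varepsilon_0,1\}$. Except with probability $\delta/4$, the event $1-\varepsilon\le\theta<1+3\varepsilon$ requires a set of $\ell\le K$ nodes whose tolerances sum to within $3\varepsilon\ell^2/(2n)$ of $\ell^2/(2n)$.

A finite tolerance equals one of its node's marks, so it has density at most $\mu=\mathbb ED_v$ on $(0,1)$. The probability that such a set exists is therefore at most
$$\sum_{\ell\le K}\binom n\ell\Big(\frac{\mu\ell^2}n\Big)^{\ell-1}\frac{3\mu\varepsilon\ell^2}n=O(\varepsilon),$$
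uniformly in $n$. For $N$ large, the right sides of (10) and (11) thus differ by at most $\delta/2$. The three numbers $\Pr(\mathcal G)$, $\Pr(\mathcal H\text{ is consistent})$ and $\Pr(\theta>1)$ all lie between them, and both claims follow. ∎

## 8 Related Work

The constraints of a multi-head HyTN also appear as AND/OR precedence constraints, whose equivalence with MPGs was shown by Möhring, Skutella and Stork [19], and as max-atoms [4]. Random instances of general disjunctive temporal problems were studied experimentally by Stergiou and Koubarakis [26].

In the worst case, Comin [7], refining recent work of OpenAI, gives explicit strongly polynomial bounds of high degree for MPGs. For random weights, Allamigeon, Benchimol and Gaubert [2] proved a polynomial average-case bound under a flip-invariance assumption. Polynomial smoothed bounds on arbitrary graphs were obtained by Loff and Skomra [17] and by Asadi, Chatterjee and Luo [3]. These results bound running times and do not describe the distribution of the winning regions. The smoothed bounds apply to far more instances than Theorem 4, but they are not linear.

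The closest work on the outcome of sparse random games that we know is that of Combes and Touati [6], on parity games with random owners. They give an algorithm for sufficiently large out-degree and single out degree two as a difficult case. Theorem 3(3) describes the mean-payoff counterpart of that case, though it says nothing about its computational cost. Minimax values with additive weights on trees were studied by Devroye and Kamoun [11] and by Sire [24]. For one player, Mathieu and Wilson [18] analysed the minimum mean cycle of a random network, where Poisson counts of short cycles also play a part. We know of no earlier determination of the consistency threshold for sparse random HyTNs.

Several ideas used here have classical antecedents.

- Independence of the weight law recalls Sparre Andersen's theorem for symmetric random walks [25].
- The inequalities in (1) are those of Landau [16] for tournament scores, in the real-valued form of Moon [20], with a correction for loops.
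- The proof of Lemma 2 exchanges one coordinate at a time, as in Lindeberg's method.
- Replacing a node's random rule by one random threshold is familiar for two-state monotone processes, from Sellke's construction of epidemics [23] and the threshold models of Kempe, Kleinberg and Tardos [14]. Lemma 3 is a counterpart for real-valued schedules.
- Equal-area rules of the kind in Theorem 3(1) govern spatially coupled systems in coding theory [15]. Corollary 2 gives such a rule exactly, at every finite $n$.

## 9 Conclusions and Future Work

For HyTNs generated by fair races, the winning regions have the law of the solution to a combinatorial optimization problem with one independent random number per node. For heads sampled along a graph, this problem is a minimum cut. For uniform heads it is solved by sorting, which led to explicit thresholds, critical windows and limit laws. The same reduction gave a linear-time guarantee for rounded Value Iteration on consistent subcritical instances with uniform integer weights.

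Some questions remain open. Lemma 3 holds for weights with a drift, but Lemma 4 uses fairness, and we have no explicit formula in the biased case. We have not analysed unrounded Value Iteration, in particular its erratic behaviour on inconsistent instances. Corollary 3 rests on the coincidence of two equations, and a direct connection with XORSAT would be interesting. Finally, Corollary 1 suggests transferring results on the random-field Ising model to games sampled on lattices.

## References

1. Aldous, D.: Exchangeability and related topics. In: École d'Été de Probabilités de Saint-Flour XIII, Lecture Notes in Mathematics 1117. Springer (1985)
2. Allamigeon, X., Benchimol, P., Gaubert, S.: The tropical shadow-vertex algorithm solves mean payoff games in polynomial time on average. In: ICALP 2014, Part I, 89–100
3. Asadi, A., Chatterjee, K., Luo, R.: Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150 (2026)
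4. Bezem, M., Nieuwenhuis, R., Rodríguez-Carbonell, E.: The max-atom problem and its relevance. In: LPAR 2008
5. Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., Raskin, J.-F.: Faster algorithms for mean-payoff games. Formal Methods in System Design 38, 97–118 (2011)
6. Combes, R., Touati, M.: Solving random parity games in polynomial time. arXiv:2007.08387 (2020)
7. Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)
8. Comin, C., Posenato, R., Rizzi, R.: Hyper Temporal Networks. arXiv:1503.03974 (2015)
9. Daniels, H.E.: The statistical theory of the strength of bundles of threads, I. Proc. Roy. Soc. London A 183 (1945)
10. Dechter, R., Meiri, I., Pearl, J.: Temporal constraint networks. Artificial Intelligence 49, 61–95 (1991)
11. Devroye, L., Kamoun, O.: Random minimax game trees. In: Random Discrete Structures. Springer (1996)
12. Dietzfelbinger, M., Goerdt, A., Mitzenmacher, M., Montanari, A., Pagh, R., Rink, M.: Tight thresholds for cuckoo hashing via XORSAT. arXiv:0912.0287 (2009)
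13. Ehrenfeucht, A., Mycielski, J.: Positional strategies for mean payoff games. Int. J. Game Theory 8, 109–113 (1979)
14. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD 2003
15. Kudekar, S., Richardson, T., Urbanke, R.: Wave-like solutions of general 1-D spatially coupled systems. IEEE Trans. Inform. Theory 61 (2015)
16. Landau, H.G.: On dominance relations and the structure of animal societies, III. Bull. Math. Biophys. 15 (1953)
17. Loff, B., Skomra, M.: Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149 (2026)
18. Mathieu, C., Wilson, D.B.: The min mean-weight cycle in a random network. Combin. Probab. Comput. 22 (2013)
19. Möhring, R.H., Skutella, M., Stork, F.: Scheduling with AND/OR precedence constraints. SIAM J. Comput. 33 (2004)
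20. Moon, J.W.: An extension of Landau's theorem on tournaments. Pacific J. Math. 13 (1963)
21. Picard, J.-C., Ratliff, H.D.: Minimum cuts and related problems. Networks 5 (1975)
22. Pittel, B., Sorkin, G.B.: The satisfiability threshold for k-XORSAT. arXiv:1212.1905 (2012)
23. Sellke, T.: On the asymptotic distribution of the size of a stochastic epidemic. J. Appl. Probab. 20 (1983)
24. Sire, C.: Contest based on a directed polymer in a random medium. arXiv:0807.3779 (2008)
25. Sparre Andersen, E.: On the fluctuations of sums of random variables, II. Math. Scand. 2 (1954)
26. Stergiou, K., Koubarakis, M.: Backtracking algorithms for disjunctions of temporal constraints. Artificial Intelligence 120, 81–117 (2000)
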